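# Global Optimization of Analytic Functionals over Box Constraints in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of minimizing a non-convex functional, to global accuracy $\epsilon$, over the functions on $[0,1]^d$ that are bounded by one. We assume that the functional is analytic, is strongly Lipschitz continuous with an exponential convergence rate, and can be evaluated to high precision in polynomial time. With $\ell=\log(1/\epsilon)$ and $d$ fixed, the run-time bound for branch-and-lift is $\exp(\mathbf O(\ell^{d+1}))$, which is the size of a cover of the feasible set. We reduce it to $\exp(\mathbf O(\ell^d\log\ell))$. For $d=1$, we obtain a run-time polynomial in $1/\epsilon$ whenever the functional has bounded degree or is analytic in a weaker norm. No non-degeneracy of the minimizers is assumed. Under the exponential time hypothesis, these bounds are optimal up to the constants in the exponents, and a polynomial run-time is impossible for $d\ge2$, even for quadratic functionals.

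**Keywords** Infinite-dimensional optimization · Bang-bang functions · Moment problem · Rational approximation · Complexity analysis

## 1 Introduction

Many problems in optimal control and design ask for a function, bounded pointwise, that minimizes a non-convex cost. Convergent global methods exist for several classes of infinite-dimensional problems [7, 10], but few have run-time guarantees. Houska and Chachuat [11] obtained such guarantees for their branch-and-lift algorithm under a condition that they call strong Lipschitz continuity. Their most favorable case is that of exponentially decaying truncation errors, for which they bound the iteration count by $\exp(\mathbf O(\log^2(1/\epsilon)))$ on an interval. The integral functional in their case study is of this kind.

This bound narrowly fails to be polynomial in $1/\epsilon$. It also cannot be improved by covering the feasible set more economically, since about $\log(1/\epsilon)$ coefficients must each be resolved to about $\log(1/\epsilon)$ digits. However, the functionals that motivate this regime are usually analytic. Our question is whether analyticity makes the problem polynomial and, where it does not, what the correct run-time is.

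Algebraic methods suggest that a saving is possible. Diakonikolas, Kane and Stewart [6] used polynomial system solving to replace a quasi-polynomial cover by a run-time of $\epsilon^{-\mathbf O(\log\log(1/\epsilon))}$ in learning Poisson binomial distributions. Gröbner bases have been used to compute switching surfaces in time-optimal control [20]. Faugère et al. [8] showed that permutation symmetry greatly reduces the cost of computing critical points, using a randomized algorithm for systems with finitely many of them. We are not aware of earlier worst-case bounds below the covering estimate, or of matching lower bounds, for the classes considered here.

### 1.1 Problem Formulation

We consider the problem

$$\inf_{x\in C}F(x),\qquad C:=\{x\in H\mid |x(t)|\le1\ \text{a.e.}\},\qquad H:=L_2([0,1]^d).\tag{1}$$

Let $\Phi_k$, $k\in\mathbb N^d$, be the tensor Legendre polynomials, scaled so that $\sup|\Phi_k|=1$. We write $\sigma_k:=\|\Phi_k\|^2=\prod_i(2k_i+1)^{-1}$ and $a_k(x):=\langle x,\Phi_k\rangle/\sigma_k$. The projection $P_Mx:=\sum_{|k|\le M}a_k(x)\Phi_k$ retains $m:=\binom{M+d}d$ coefficients. For $0<\rho<1$, let

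$$\|x\|_\rho^2:=\sum_k\rho^{2|k|}\sigma_k|a_k(x)|^2 .$$

**Assumption 1.** *For all $x,y\in C$ and $M\in\mathbb N$, the increment $e:=P_My-y$ satisfies $|F(x+e)-F(x)|\le L\|e\|_\rho$.*

This is strong Lipschitz continuity in the sense of [11], with the dual unit ball of $\|\cdot\|_\rho$ as the regular set. Any bounded set whose projection errors decay uniformly and exponentially lies in a multiple of such a ball.

**Definition 1.** *Let $\mathbb B$ be the closed unit ball of $H$ and let $0<r\le1$. We call $F$* analytic *if its restriction to $\mathbb B$ has a holomorphic extension, bounded by $L$, to $\mathbb B+\{z\in H_{\mathbb C}\mid\|z\|<r\}$. We call $F$* strongly analytic *if this holds on the larger set $\mathbb B+\{z\in H_{\mathbb C}\mid\|z\|_\rho<r\}$.*

The parameters $d,\rho,r,L$ are fixed, and implied constants may depend on them. Algorithms are deterministic, and run-times count bit operations. For a rational polynomial $x\in C$, an oracle returns $F(x)$ to within $2^{-\tau}$, at a cost polynomial in $\tau$ and the encoding length of $x$. To *solve* (1) means to return an $\epsilon$-suboptimal point of $C$ together with the optimal value to within $\epsilon$. Throughout, $\ell:=\log(1/\epsilon)$ and $\epsilon\to0$.

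### 1.2 Outline and Contributions

Under Assumption 1, we prove the following bounds on the logarithm of the worst-case run-time. The upper bounds are unconditional, and the lower bounds assume the exponential time hypothesis (ETH).

| Cost functional | $d=1$ | $d\ge2$ |
|---|---|---|
| analytic | $\Theta(\ell\log\ell)$ | $\Theta(\ell^d\log\ell)$ |
| strongly analytic | $\Theta(\ell)$ | $\Omega(\ell^d)$, $\mathbf O(\ell^d\log\ell)$ |
| analytic, polynomial of fixed degree $q\ge2$ | $\Theta(\ell\log q)$ | $\Omega(\ell^d\log q)$, $\mathbf O(\ell^d\log\ell)$ |

For comparison, covering $C$ by $\|\cdot\|_\rho$-balls of radius $\epsilon$ takes $\exp(\Omega(\ell^{d+1}))$ balls. This follows from a volume count on the subset $\{\sum_{|k|\le M}a_k\Phi_k\mid |a_k|\le1/m\}$ with $\rho^M\approx\sqrt\epsilon$.

Sect. 2 reduces (1) to the minimization of a polynomial in finitely many moments of $x$. Sect. 3 solves this problem on an interval, using a symmetry of the switching times. Sect. 4 treats a cube, where we approximate the moments by rational functions of low degree. The complexity bounds follow in Sect. 5 and are applied in Sect. 6. Sect. 7 concludes the paper.

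## 2 Reduction to Polynomial Moment Problems

We start with a classical form of the bang-bang principle [13].

**Lemma 1.** *For every $x\in C$ and $M\in\mathbb N$, there is a nonzero polynomial $p$ of degree at most $M+1$ with $P_M(\operatorname{sign}p)=P_Mx$.*

*Proof.* The set $P_{M+1}C$ is compact and convex. Move from $P_{M+1}x$ along some $\Phi_k$ with $|k|=M+1$ until a boundary point $P_{M+1}x'$, $x'\in C$, is reached. Then $P_Mx'=P_Mx$. A supporting hyperplane gives $p\ne0$ such that $x'$ maximizes $\langle p,\cdot\rangle$ over $C$. Hence $x'=\operatorname{sign}p$ almost everywhere. □

The next lemma combines weighted Taylor truncation, as used for parametric equations [5], with Barvinok's device for analytic continuation along a segment [2].

**Lemma 2.** *Let $F$ be analytic and satisfy Assumption 1. There are $M,N=\mathbf O(\ell)$ and a polynomial $f(a)=\sum_{\alpha\in\mathcal J}f_\alpha a^\alpha$ in $a=(a_k)_{|k|\le M}$, with dyadic coefficients of $\ell^{\mathbf O(1)}$ bits, such that*

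$$\forall x\in C,\qquad|F(x)-f(a(x))|\le\epsilon/4 .$$

*One can take*

1. *$\mathcal J=\{\alpha\mid|\alpha|\le N\}$ in general;*
2. *$\mathcal J=\{\alpha\mid\sum_k(k+1)\alpha_k\le N\}$ if $d=1$ and $F$ is strongly analytic;*
3. *$\mathcal J=\{\alpha\mid|\alpha|\le q\}$ if $F$ is a polynomial of fixed degree $q$.*

*Computing $f$ takes $|\mathcal J|$ evaluations of $F$ and $|\mathcal J|^2\ell^{\mathbf O(1)}$ operations.*

*Proof.* Assumption 1 gives $|F(x)-F(P_Mx)|\le L\rho^{M+1}\le\epsilon/12$ for some $M=\mathbf O(\ell)$. Let $\sum_\alpha c_\alpha a^\alpha$ be the Taylor series at zero of $F_M(a):=F(\sum_{|k|\le M}a_k\Phi_k)$. Put $w_k:=1$ in Case 1, $w_k:=k+1$ in Case 2, and $S_\lambda a:=(\lambda^{w_k}a_k)_k$.

We claim that, for some constant $\delta>0$ and all $x\in C$, the function $\lambda\mapsto F_M(S_\lambda a(x))$ is holomorphic and bounded by $L$ on $\Omega:=\{\lambda\mid\operatorname{dist}(\lambda,[0,1])<\delta\}$. For $\mu\in[0,1]$, the vector $S_\mu a(x)$ represents a point of $\mathbb B$. Replacing $\mu$ by $\lambda$ with $|\lambda-\mu|<\delta$ moves this point by less than $\delta$ in the norm $\|\cdot\|$ in Case 1. In Case 2, it moves by at most $\delta\sup_k(k+1)(\rho(1+\delta))^k$ in the norm $\|\cdot\|_\rho$. Both bounds are below $r$ for small $\delta$, which proves the claim.

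For $\theta<1$ close to $1$, the function $\log(1-\theta\zeta)/\log(1-\theta)$ maps the closed unit disk into $\Omega$ and fixes $0$ and $1$. Approximating it gives a fixed polynomial $\varphi$ with rational coefficients that fixes $0$ and $1$ and maps a closed disk of radius $R>1$ into $\Omega$.

Expand $F_M(S_{\varphi(\zeta)}a(x))$ in $\zeta$, truncate at degree $N$, and set $\zeta=1$. By Cauchy's estimate,

$$\Big|F_M(a(x))-\sum_{w\cdot\alpha\le N}\omega_{w\cdot\alpha}\,c_\alpha\,a(x)^\alpha\Big|\le\frac{LR^{-N}}{R-1},$$

where $\omega_j$ is the sum of the coefficients of $\varphi^j$ up to degree $N$. The right-hand side is at most $\epsilon/12$ for some $N=\mathbf O(\ell)$. In Case 3, we take $N\ge q$ and use the exact Taylor polynomial.

Since $|a_k(x)|\le(2M+1)^d$ and $|\omega_j|\le2^{\mathbf O(N)}$, it remains to compute each $c_\alpha$ to $\ell^{\mathbf O(1)}$ digits. The function $F_M$ is bounded by $L$ on the polydisk $|a_k|<r/m$. Its divided difference on the nodes $h\alpha'$, $\alpha'\le\alpha$, is an average of $\partial^\alpha F_M/\alpha!$ over their convex hull. If $Nh<r/(2m)$, it therefore differs from $c_\alpha$ by at most $hN(N+1)L(2m/r)^{N+1}$. Thus $\ell^{\mathbf O(1)}$ digits suffice for $h$ and for the evaluations. All nodes lie in $h\mathcal J$ and represent points of $C$. □

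## 3 Global Optimization on an Interval using Switching Times

In this section $d=1$, so that $m=M+1$. We use the moments

$$y_j(x):=j\int_0^1t^{j-1}x(t)\,\mathrm dt ,$$

and give $y_j$ the weight $j$. The coefficient $a_k$ is a rational linear combination of $y_1,\dots,y_{k+1}$.

Let $f\in\mathbb Z[y_1,\dots,y_m]$ have weighted degree at most $D$, where $D\ge m$, and coefficients bounded by $2^\tau$, where $\tau\ge1$. Costs are measured by

$$W:=(2D/m)^m,\qquad\text{so that}\qquad 2^m\le W,\quad D\le W,\quad\tbinom{D+m}m\le W^3 .$$

General methods of real algebraic geometry cost $D^{\mathbf O(m)}$ in $m$ variables. We aim for $W^{\mathbf O(1)}$, which is only $2^{\mathbf O(m)}$ when $D=\mathbf O(m)$.

### 3.1 Optimality Conditions

For $\varsigma=\pm1$ and $0\le z_1\le\dots\le z_n\le1$, let $x_{\varsigma,z}$ start with the value $\varsigma$ and change sign at each $z_i$. Then

$$y_j(x_{\varsigma,z})=\varsigma\Big((-1)^n+2\sum_{i=1}^n(-1)^{i-1}z_i^j\Big).\tag{2}$$

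Hence $g(z):=f(y(x_{\varsigma,z}))$ is an integer polynomial of degree at most $D$. It is invariant under the group $\Gamma$ that permutes the odd indices among themselves and the even indices among themselves. We have $|\Gamma|\ge n!/2^n$.

To handle degenerate problems, we perturb the cost by one higher moment. This adapts the perturbation of Hanzon and Jibetean [9]. Put $K:=2^{\tau+1}$, and let $x^*$ minimize

$$f(y(x))+\frac{y_{D+1}(x)}{2K(D+1)}$$

over the compact set of all $x_{\varsigma,z}$ with $n\le m$. Since $|y_{D+1}|\le1$, Lemma 1 gives

$$f(y(x^*))\le\min_{x\in C}f(y(x))+2^{-\tau-1}.\tag{3}$$

Unless $x^*$ is constant, its actual switching times $0<z_1^*<\dots<z_n^*<1$ can be varied freely. By (2), they satisfy

$$z_i^D=h_i(z):=\varsigma(-1)^iK\,\partial_ig(z),\qquad i=1,\dots,n,\tag{4}$$

where $\deg h_i<D$.

### 3.2 Reduction to an Eigenvalue Problem

System (4) has $D^n$ complex solutions counted with multiplicity, which is too many to list. We work instead with the alternating part of its coordinate ring. Let $E_1,\dots,E_n$ be the elementary symmetric polynomials in $z$.

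**Lemma 3.** *Given $\varsigma$ and $1\le n\le m$, one can compute commuting integer matrices $T_1,\dots,T_n$ in $(W\tau)^{\mathbf O(1)}$ operations with the following property. For every solution $z$ of (4) with distinct coordinates, they have a common left eigenvector with eigenvalues $E_1(z),\dots,E_n(z)$.*

*Proof.* Let $I$ be the ideal generated by the $z_i^D-h_i$. In a graded order, these generators have pairwise coprime leading monomials, so they form a Gröbner basis. The monomials $z^\alpha$ with all $\alpha_i<D$ are therefore a basis of $\mathbb Q[z]/I$. The group $\Gamma$ permutes the generators, and so it preserves $I$.

Define $A_\alpha:=\sum_{\gamma\in\Gamma}\operatorname{sgn}(\gamma)\,\gamma(z^\alpha)$. Call $\alpha$ *sorted* if it is strictly increasing along the odd indices and along the even indices. Every $A_\alpha$ is either zero or equal to $\pm A_{\alpha'}$ with $\alpha'$ sorted.

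Write $h_i=\sum_\beta h_{i,\beta}z^\beta$, and let $\mathbf 1_S$ denote the indicator vector of $S$. If $\alpha_i\ge D$, antisymmetrizing the congruence $z^\alpha\equiv z^{\alpha-D\mathbf 1_{\{i\}}}h_i$ gives

$$A_\alpha\equiv\sum_\beta h_{i,\beta}\,A_{\alpha-D\mathbf 1_{\{i\}}+\beta}\pmod I.\tag{5}$$

All terms on the right have lower degree. Hence the $A_\alpha$ with $\alpha$ sorted and all $\alpha_i<D$ span the image $\mathcal V$ of the alternating polynomials in $\mathbb Q[z]/I$. They involve disjoint sets of basis monomials, so they form a basis of $\mathcal V$.

Multiplication by $E_k$ preserves $\mathcal V$, because

$$E_kA_\alpha=\sum_{|S|=k}A_{\alpha+\mathbf 1_S}.\tag{6}$$

Let $T_k$ be its matrix. These matrices commute. Evaluation at a solution $z$ is a linear form on $\mathcal V$, and composing it with $T_k$ multiplies it by $E_k(z)$. One basis element is, up to sign, the product of the Vandermonde determinants of the odd and the even variables. The form is therefore nonzero when the coordinates of $z$ are distinct.

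By (6), it suffices to tabulate the coordinates of $A_\alpha$ for all sorted $\alpha$ with $|\alpha|\le nD$. Sorted vectors lie in distinct free $\Gamma$-orbits, so their number is at most

$$\frac1{|\Gamma|}\binom{nD+n}n\le\Big(\frac{4\mathrm e^2D}n\Big)^n\le\Big(\frac{4\mathrm e^2D}m\Big)^m\le W^5 .$$

We fill the table in order of degree by (5), using at most $W^3$ terms per entry. By induction, the coordinates of $A_\alpha$ are integers bounded by $\max_i(1,\|h_i\|_1)^{|\alpha|}$, where $\|\cdot\|_1$ is the sum of the absolute coefficients. As $\|g\|_1\le\|f\|_1(2n+1)^D$, these integers have $(D\tau)^{\mathbf O(1)}$ bits. Expanding $g$ itself involves only polynomials with at most $W^3$ terms. □

The joint eigenvalues are extracted by the trace method behind the rational univariate representation [19].

**Lemma 4.** *Given commuting integer $R\times R$ matrices $T_1,\dots,T_n$ and $\delta>0$, one can list rational vectors that approximate every real joint eigenvalue to within $\delta$, in time polynomial in the input length and $\log(1/\delta)$.*

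*Proof.* Let $\lambda$ be a real joint eigenvalue. Triangularize the matrices simultaneously, and let $\lambda^1,\dots,\lambda^R$ be the vectors of diagonal entries. They include $\lambda$. For some integer $0\le c\le nR$, the form $\pi_c(\mu):=\sum_kc^{k-1}\mu_k$ separates $\lambda$ from every $\lambda^j\ne\lambda$. With $T:=\sum_kc^{k-1}T_k$, consider

$$\frac{\operatorname{tr}\big(T_k(\zeta-T)^{-1}\big)}{\operatorname{tr}\big((\zeta-T)^{-1}\big)}=\frac{\sum_j\lambda^j_k/(\zeta-\pi_c(\lambda^j))}{\sum_j1/(\zeta-\pi_c(\lambda^j))}.$$

In lowest terms, this function takes the value $\lambda_k$ at $\zeta=\pi_c(\lambda)$. We try every $c$ and evaluate these functions at each real eigenvalue of $T$ that is not a pole. Determinants, greatest common divisors, real root isolation and evaluation at real algebraic numbers all take polynomial time [3]. □

### 3.3 Switching-Time Algorithm

---

**Algorithm 1:** Minimization of a polynomial in the moments

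**Input:** Polynomial $f$; integers $m,D,\tau$

**Initialization:**

1. Start a list of candidates with the constant functions $\pm1$

**For** $\varsigma=\pm1$ and $n=1,\dots,m$:

2. Compute the matrices of Lemma 3 and the vectors $\lambda$ of Lemma 4
3. For each $\lambda$, approximate the roots of $\zeta^n+\sum_k(-1)^k\lambda_k\zeta^{n-k}$
4. Project these roots onto $[0,1]$, sort them into a vector $z$, and add $x_{\varsigma,z}$ to the list

**Output:** A candidate with the least value of $f(y(x))$, and this value

---

**Theorem 1.** *With a suitable working precision, Algorithm 1 takes $(W\tau)^{\mathbf O(1)}$ operations. It returns a bang-bang function with at most $m$ rational switching times that minimizes $f(y(x))$ over $C$ to within $2^{-\tau}$.*

*Proof.* Every candidate is feasible and is evaluated exactly. By (3), it suffices to find one whose cost is within $2^{-\tau-1}$ of that of $x^*$, which we may assume non-constant.

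Let $\eta\le1$ and use $\delta=(\eta/2)^n$ in Lemma 4. One polynomial in Step 3 then has coefficients within $\delta$ of those of $\prod_i(\zeta-z_i^*)$. On the boundary of the union of the disks $|\zeta-z_i^*|<\eta$, this product has modulus at least $\eta^n$, whereas the two polynomials differ by less than $2^n\delta=\eta^n$. By Rouché's theorem, their roots can be matched to within $2n\eta$.

Compute the roots to within $\eta$, which takes polynomial time [17]. Projecting and sorting do not increase the matching distance, so

$$|g(z)-g(z^*)|\le(2n+1)\eta D\|g\|_1 .$$

This is at most $2^{-\tau-1}$ for some $\eta$ with $\log(1/\eta)=(D\tau)^{\mathbf O(1)}$. □

## 4 Global Optimization on a Cube using Rational Models

For $d\ge2$, Lemma 1 still describes the relevant points by the $\mathbf O(m)$ coefficients of $p$. However, the moments of $\operatorname{sign}p$ are in general transcendental functions of these coefficients. Such integrals can be computed for each individual $p$ [14], but we need one formula of low degree that is valid for nearly all $p$ at once.

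### 4.1 Rational Models

The *size* of an integer polynomial $U$ is $\max(\deg U,\log_2\|U\|_1)$. Fix $\eta=2^{-b}$ with an integer $b\ge2$. Let $X$ be a product of $\kappa\ge1$ intervals, each equal to $[0,1]$ or $[-1,1]$.

**Definition 2.** *A* model *of size $s\ge b$ for a Borel function $\phi:X\to[-1,1]$ consists of a quotient $U/V$ of integer polynomials and at most $s$ nonzero integer polynomials, called* guards, *which include $V$. All these polynomials have size at most $s$. A point is* safe *if $|\Pi|\ge\eta^{\deg\Pi}$ there for every guard $\Pi$. We require $|\phi-U/V|\le s\eta$ at all safe points.*

**Lemma 5.** *Write the points of $X$ as $(v,t)$, where $t$ is the last coordinate. If $v$ is safe for the leading coefficients in $t$ of the guards, then $(v,t)$ is safe for all $t$ outside a set of measure at most $2s^2\eta$. If $3s^2\eta\le1$, every point of $X$ is within $3s^2\eta$ of a safe point in the maximum norm.*

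*Proof.* Let $\Pi$ have degree $j$ in $t$ and leading coefficient $\Pi_0$. If $t$ has distance at least $\eta$ from the roots of $\Pi(v,\cdot)$, then $|\Pi(v,t)|\ge\eta^{\deg\Pi_0+j}\ge\eta^{\deg\Pi}$. There are at most $s^2$ roots in total. The second claim follows by induction on $\kappa$, since nonzero integer constants are safe. □

We also need to distinguish roots without resolving the distance between them. The following is a quantitative complex counterpart of the encoding of real roots by Thom's lemma [3].

**Lemma 6.** *Let $z\ne z'$ be roots of a polynomial $Q$ of degree $n$, with $Q'(z)\neq0$. Then, for some $1\le k<n$,*

$$|Q^{(k)}(z')-Q^{(k)}(z)|\ge\tfrac14\max\big\{|Q^{(k)}(z)|,\ |2(z'-z)|^{1-k}|Q'(z)|\big\}.$$

*Proof.* Put $h:=z'-z$ and $D_j:=h^jQ^{(j)}(z)$. Choose $0\le k<n$ to maximize $2^{k+1}|D_{k+1}|$. By Taylor's formula,

$$|h|^k|Q^{(k)}(z')-Q^{(k)}(z)|=\Big|\sum_{j\ge1}\frac{D_{k+j}}{j!}\Big|\ge|D_{k+1}|\Big(1-\sum_{j\ge2}\frac{2^{1-j}}{j!}\Big)\ge\frac{|D_{k+1}|}2>0 .$$

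Thus $k\ne0$. The claim follows from $|D_{k+1}|\ge|D_k|/2$ and $|D_{k+1}|\ge2^{-k}|D_1|$. □

### 4.2 Integration of Models

The following proof uses symmetric rational expressions in the roots of a polynomial, a technique also central to [1].

**Proposition 1.** *From a model of size $s$ for $\phi$ on $X\times[0,1]$, one can compute a model of size $s^{\mathbf O(1)}$ for $v\mapsto\int_0^1\phi(v,t)\,\mathrm dt$ in $s^{\mathbf O(\kappa)}$ operations. The implied constants are absolute.*

*Proof.* If $s\eta>1$, the zero quotient will do. Otherwise, $|U/V|\le2$ at safe points.

*Step 1: Regularizing the integrand.* With $n:=2bs+2$, put

$$Y:=3KU(3V)^{2b-1},\qquad Q:=t^n+1+K\big((3V)^{2b}+U^{2b}\big).$$

The polynomial $Q$ is monic in $t$, and $Q\ge1$ for real arguments. Its discriminant in $t$ has degree below $2n$ in $K$ and is nonzero at $K=0$. We can therefore choose an integer $K\in[\eta^{-2bs-1},\eta^{-2bs-1}+2n]$ for which it is a nonzero polynomial in $v$.

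We have $|Y/Q|\le3$ for all real arguments. At safe points, $Y/Q=(U/V)/(1+\xi)$ with $0\le\xi\le(2/3)^{2b}+2\eta\le3\eta$.

As new guards, take the discriminant and the leading coefficients of the old guards. Fix a safe $v$, and let $z_1,\dots,z_n$ be the roots of $Q(v,\cdot)$, which are distinct. By Lemma 5, the required integral is within $(8s^2+s+6)\eta$ of

$$I(v):=\int_0^1\frac YQ\,\mathrm dt=\sum_{i=1}^n\frac{Y(z_i)}{Q'(z_i)}\int_0^1\frac{\mathrm dt}{t-z_i}.\tag{7}$$

There is a computable integer $S=s^{\mathbf O(1)}$, independent of $v$, with the following properties.

- The numbers $|z_i|$, $|Y(z_i)|$ and $|Q^{(k)}(z_i)|$ are at most $2^S$, by Cauchy's root bound.
- We have $|\operatorname{Im}z_i|\ge2^{-S}$, by the mean value inequality and $Q(\operatorname{Re}z_i)\ge1$.
- We have $|Q'(z_i)|\ge2^{-S}$, because $\prod_i|Q'(z_i)|$ is the modulus of the discriminant.
- By Lemma 6, for $i\ne j$ there is $1\le k<n$ with
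$$|Q^{(k)}(z_j)-Q^{(k)}(z_i)|\ge\tfrac14\max\{|Q^{(k)}(z_i)|,2^{-S}\}.\tag{8}$$

*Step 2: Integrating one pole, given its real part.* Let $z$ be one of the roots, and let $u\in\mathbb C$ satisfy $|u-\operatorname{Re}z|\le2^{-S-3}$. The triangle with vertices $0,u,1$ does not contain $z$, so

$$\int_0^1\frac{\mathrm dt}{t-z}=\int_0^1\Big(\frac u{u-u\xi-z}+\frac{1-u}{u+(1-u)\xi-z}\Big)\mathrm d\xi .$$

On the sector $|\arg\xi|\le\pi/4$, $|\xi|\le2$, both denominators have modulus at least $2^{-S}(1/\sqrt2-3/8)$. The integrand is thus bounded there by $2^{\mathbf O(S)}$.

For $j\ge1$, this sector contains the disk of radius $2^{-j}$ about the midpoint of $[2^{-j},2^{1-j}]$. On these intervals, for $j\le E$, we integrate the Taylor polynomial of degree $E$ at the midpoint, and we discard $[0,2^{-E}]$. The error is $2^{\mathbf O(S)-E}$. For some $E=s^{\mathbf O(1)}$, this gives a rational function $\Lambda$, independent of $v$, with

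$$\Big|\Lambda(z,u)-\int_0^1\frac{\mathrm dt}{t-z}\Big|\le\frac{\eta\,2^{-2S}}n.\tag{9}$$

*Step 3: Finding the conjugate root.* Let $\mathcal N$ consist of the numbers $2^j(j_1+\mathrm ij_2)/1000$ with integers $|j|\le S$ and $|j_1|,|j_2|\le1000$. For $c\in\mathcal N$, put

$$r_c:=\max\{|\operatorname{Re}c|,|\operatorname{Im}c|,2^{-S}\}/100 .$$

The disks $|w-c|<r_c$ cover $\{|w|\le2^S\}$. On the other hand, $|w-c|\le2r_c$ implies $\max\{|w|,2^{-S}\}\ge98r_c$. Hence no disk $|w-c|\le2r_c$ contains both of the values in (8).

Let $J:=10n^2|\mathcal N|$. For $\theta\in\{1+j/J\mid1\le j\le J\}$ and an integer $E'$, define

$$\beta_c(w):=\frac1{1+\big((w-c)/(\theta r_c)\big)^{E'}},$$

$$\chi(z,z'):=\prod_{k=1}^{n-1}\Big[1-\prod_{c\in\mathcal N}\Big(1-\beta_c\big(Q^{(k)}(z)\big)\,\beta_{\bar c}\big(Q^{(k)}(z')\big)\Big)\Big].$$

Call $\theta$ *good* for $v$ if its distance from each of the numbers $|Q^{(k)}(z_i)-c|/r_c$ exceeds $1/(3J)$. Each such number excludes at most one $\theta$, so at least $9J/10$ values are good.

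For good $\theta$, every value of $\beta_c$ that occurs in $\chi(z_i,z_j)$ is within $\mathbf O(\mathrm e^{-E'/(7J)})$ of the indicator of $|w-c|<\theta r_c$. Suppose these indicators were exact. Since $Q$ is real, $\chi(z_i,z_j)$ would be $1$ if $Q^{(k)}(z_i)$ and $Q^{(k)}(\bar z_j)$ share a disk for every $k$, and $0$ otherwise. By the covering property and (8), the first case occurs exactly when $z_j=\bar z_i$.

Consequently, for some $E'=s^{\mathbf O(1)}$, the number $u_i:=\frac12\big(z_i+\sum_jz_j\chi(z_i,z_j)\big)$ is within $2^{-S-3}$ of $\operatorname{Re}z_i$. By (7) and (9),

$$R_\theta(v):=\operatorname{Re}\sum_i\frac{Y(z_i)}{Q'(z_i)}\Lambda(z_i,u_i)$$

is within $\eta$ of $I(v)$ whenever $\theta$ is good.

*Step 4: Eliminating the roots.* Let $\mathbf C$ be the companion matrix of $Q$, whose entries lie in $\mathbb Z[v]$. For polynomials $G_0,G_1$,

$$\sum_j\frac{G_1(z_j)}{G_0(z_j)}=\frac{\partial_\lambda\det\big(G_0(\mathbf C)+\lambda G_1(\mathbf C)\big)\big|_{\lambda=0}}{\det G_0(\mathbf C)} .$$

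Apply this identity first to the sum over $j$ in $u_i$, and then to the sum over $i$. Combine fractions without cancellation, and take the real part by multiplying with the conjugate denominator. This writes $R_\theta$ as a quotient of integer polynomials in $v$.

The construction has a bounded number of levels. Each level consists of sums or products of $s^{\mathbf O(1)}$ terms, or of determinants and matrix powers of order $s^{\mathbf O(1)}$. All sizes are therefore $s^{\mathbf O(1)}$. Dense arithmetic in at most $\kappa+3$ variables, with division-free determinants [3], takes $s^{\mathbf O(\kappa)}$ operations.

If $\theta$ is good for a safe $v$, no division by zero occurs, and so the denominator of $R_\theta$ is nonzero at $v$. If this denominator vanishes identically, we may therefore put $R_\theta:=0$. All other denominators are added to the guards.

*Step 5: Taking a majority.* Which $\theta$ are good depends on $v$, so we set

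$$R:=\frac{\sum_\theta\omega_\theta R_\theta}{\sum_\theta\omega_\theta},\qquad\omega_\theta:=\prod_{\theta'}\big(\eta^2+(R_\theta-R_{\theta'})^2\big)^{-1}.$$

Fix a good $\theta_0$, and suppose that $\Delta:=|R_\theta-R_{\theta_0}|/\eta\ge100$. In $\omega_\theta/\omega_{\theta_0}$, a good $\theta'$ contributes a factor of at most $5/(\Delta-2)^2\le10/\Delta^2$. Any $\theta'$ contributes at most $2(1+\Delta^2)\le4\Delta^2$. Hence

$$\omega_\theta/\omega_{\theta_0}\le(10\Delta^{-8/5})^J\le1/\Delta .$$

It follows that $|R-I|\le(J+101)\eta$. Adding the denominator of $R$ to the guards completes the model. □

### 4.3 Minimization over the Switching Polynomial

**Theorem 2.** *Let $f$ be an integer polynomial in $(a_k)_{|k|\le M}$ of size at most $\tau$, where $\tau\ge\max(M,2)$. In $\tau^{\mathbf O(m)}$ operations, one can compute a rational polynomial $p$ and a rational number $\mu$ such that both $f(a(\operatorname{sign}p))$ and $\mu$ are within $2^{-\tau}$ of $f^*:=\min_{x\in C}f(a(x))$.*

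*Proof.* Let $p_v$ be the polynomial of degree at most $M+1$ with monomial coefficients $v\in X:=[-1,1]^\kappa$, where $\kappa\le(d+1)m$. With $p_v(t)$ as a guard, safe points satisfy $2^{-E}\le|p_v(t)|\le2^E$ for $E:=b(M+2)+\kappa$.

Following Newman [16], put $G(w):=\prod_{|j|\le E}(w+2^j)^b$. For $w\in[2^{-E},2^E]$, some $j$ has $|w-2^j|\le(w+2^j)/3$, and so $|G(-w)|\le3^{-b}G(w)$. Thus $(G(w)-G(-w))/(G(w)+G(-w))$ is within $3\eta$ of $\operatorname{sign}w$ when $2^{-E}\le|w|\le2^E$. This gives a model of $\Phi_k(t)\operatorname{sign}p_v(t)$.

Apply Proposition 1 $d$ times, and pool the guards over all $k$. We obtain models $R_k$ of $\sigma_ka_k(\operatorname{sign}p_v)$ with common guards and size $s=(b\tau)^{\mathbf O(1)}$. Define

$$\Psi(v):=f(a(\operatorname{sign}p_v)),\qquad\widetilde\Psi(v):=f\big((R_k(v)/\sigma_k)_k\big),\qquad X':=\{v\in X\mid\|v\|_2\ge\tfrac12\}.$$

The Brudnyi–Ganzburg inequality [4] states that $\sup_{[0,1]^d}|p|\le(4d/|A|)^{\deg p}\sup_A|p|$ for every $A\subseteq[0,1]^d$ of positive measure $|A|$. For $v\in X'$, interpolation on a grid gives $\sup|p_v|\ge2^{-\tau^{\mathbf O(1)}}$. Moving $v$ by $\delta$ in the maximum norm changes $\operatorname{sign}p_v$ only where $|p_v|\le\kappa\delta$. This set therefore has measure at most $2^{\tau^{\mathbf O(1)}}\delta^{1/(M+1)}$. Moreover, $f$ has Lipschitz constant $2^{\tau^{\mathbf O(1)}}$ on the box $|a_k|\le2/\sigma_k$.

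Put $\delta:=3s^2\eta$ and $\gamma:=2^{-\tau-3}$. Since $s$ is polynomial in $b$ while $\eta=2^{-b}$, we can choose $b=\tau^{\mathbf O(1)}$ so that:

- $\delta\sqrt\kappa\le1/2$;
- $\Psi$ changes by at most $\gamma$ when a point of $X'$ moves by $\delta$; and
- $|\Psi-\widetilde\Psi|\le\gamma$ at safe points.

By Lemma 1, $f^*=\Psi(v^*)$ for some $v^*$ with $\|v^*\|_\infty=1$. By Lemma 5, the minimum of $\widetilde\Psi$ over the safe points of $X'$ is then within $2\gamma$ of $f^*$.

The existence of a safe $v\in X'$ with $\widetilde\Psi(v)\le\mu$ is expressed by $\tau^{\mathbf O(1)}$ polynomial inequalities of size $\tau^{\mathbf O(1)}$ in $\kappa$ real variables. Such a system is decided in $\tau^{\mathbf O(\kappa)}$ bit operations [18]. Bisection gives a feasible level $\mu$ within $\gamma$ of the minimum. Bisection on each coordinate in turn then gives a rational $v'$ within $\delta$ of a solution. We have $|\mu-f^*|\le3\gamma$ and $f^*\le\Psi(v')\le f^*+5\gamma$, so we return $p_{v'}$. □

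## 5 Complexity Analysis

### 5.1 Upper Bounds

**Theorem 3.** *Let $F$ be analytic and satisfy Assumption 1. Then Problem (1) can be solved in run-time*

1. *$\exp(\mathbf O(\ell^d\log\ell))$ for every fixed $d$;*
2. *$\epsilon^{-\mathbf O(1)}$, using $\exp(\mathbf O(\sqrt\ell))$ evaluations, if $d=1$ and $F$ is strongly analytic;*
3. *$\epsilon^{-\mathbf O(\log q)}$ if $d=1$ and $F$ is a polynomial of fixed degree $q\ge2$.*

*Proof.* Compute $f$ by Lemma 2 and minimize it to within $\epsilon/4$, which solves (1). After clearing denominators, this requires $\tau=\ell^{\mathbf O(1)}$.

In Case 1, we have $m=\mathbf O(\ell^d)$ and $|\mathcal J|\le(N+1)^m$, and we apply Theorem 2.

In the other cases, we rewrite $f$ in the moments $y_j$ and apply Theorem 1. In Case 2, we take $D=\max(N,m)=\mathbf O(\ell)$, so that $W\le\mathrm e^D$. Here $|\mathcal J|$ is at most the number of partitions of the integers up to $N$, which is $\exp(\mathbf O(\sqrt N))$. In Case 3, we take $D=qm$, so that $W=(2q)^m$. □

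### 5.2 Lower Bounds

We use the following consequence of ETH [12]: for some $c_0>0$, no algorithm decides 3-colorability of graphs with $n$ vertices in time $\mathbf O(2^{c_0n})$. The grouping of vertices below follows [15].

**Theorem 4.** *Assume ETH. There is $c>0$, depending only on $d,\rho,r,L$, such that no algorithm computes the optimal value of (1) to within $\epsilon$, for all $F$ that satisfy Assumption 1 and are*

1. *analytic, in run-time $\mathbf O(\exp(c\,\ell^d\log\ell))$;*
2. *strongly analytic and of degree at most two, in run-time $\mathbf O(\exp(c\,\ell^d))$;*
3. *analytic and of degree at most $q$, for any fixed $q\ge2$, in run-time $\mathbf O(\exp(c\,\ell^d\log q))$.*

*Proof.* Let $G$ be a polynomial functional that depends only on $P_Mx$ and is bounded by $2^{\mathbf O(M)}$ on the complex ball $\|z\|\le3$. By Cauchy's estimate, it has Lipschitz constant $2^{\mathbf O(M)}$ on $\|z\|\le2$. Moreover, $\|P_Me\|\le\rho^{-M}\|e\|_\rho$. For a large constant $K$, the functional $F:=2^{-KM}G$ is therefore analytic and satisfies Assumption 1. If the bound on $G$ holds on $\|z\|_\rho\le3$, then $F$ is strongly analytic.

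We construct such $G$ from a graph with $n$ vertices, so that $\inf_CG$, known to a constant accuracy, decides 3-colorability. Then $\ell=\Theta(M)$. Each $G$ can be evaluated in time polynomial in $n$ and the query length, so the oracle can be simulated.

*Case 2.* Let $\nu:=\lceil(3n)^{1/d}\rceil$ and $M:=2d\nu$. Assign distinct nodes $t_{v,i}$ of the grid $\{0,1/\nu,\dots,1-1/\nu\}^d$ to the pairs of a vertex $v$ and a color $i$. Let $\psi_{v,i}$ be the tensor Lagrange polynomial of $t_{v,i}$ on this grid. Since $\nu^{\nu-1}/(j!(\nu-1-j)!)\le(2\mathrm e)^\nu$, its coefficients are $2^{\mathbf O(M)}$. For $0<h<1/\nu$, put

$$u_{v,i}(x):=h^{-d}\int\psi_{v,i}^2\,\frac{1+x}2\,\mathrm dt,\qquad G:=\sum_v\Big(\sum_iu_{v,i}-1\Big)^2+\sum_{\text{edges }vw}\ \sum_iu_{v,i}u_{w,i}.$$

All $u_{v,i}$ are nonnegative on $C$. If $G(x)<1/36$ for some $x\in C$, then every vertex $v$ has a color $i$ with $u_{v,i}>1/6$, and adjacent vertices cannot share such a color. The graph is then 3-colorable.

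Conversely, given a proper coloring $i(v)$, take $x=1$ on the cubes $t_{v,i(v)}+[0,h]^d$ and $x=-1$ elsewhere. Then $u$ is within $h2^{\mathbf O(M)}$ of the indicator vector of the coloring. For a suitable $h=2^{-\mathbf O(M)}$, we get $G(x)\le1/100$.

On $\|z\|_\rho\le3$, we have $\|P_Mz\|\le3\rho^{-M}$ and hence $|G|\le2^{\mathbf O(M)}$. Since $\ell^d=\mathbf O(n)$, a small $c$ would contradict ETH.

*Cases 1 and 3.* Let $b\ge1$ be an integer with $9^b\le n^{1/(2d)}$. Take the least $M$ with $mb\ge n$, so that $M=\Theta((n/b)^{1/d})$. After adding isolated vertices, split the graph into $m$ groups of $b$ vertices, indexed by $|k|\le M$. Number the colorings of each group by $1,\dots,3^b$. With $u_k:=3^bm\,a_k(x)$, put

$$G:=\sum_{k\ne l}\ \prod_{(i,j)}4\big((u_k-i)^2+(u_l-j)^2\big),$$

where the product runs over the pairs $(i,j)$ that properly color the union of groups $k$ and $l$.

Every $u\in\{1,\dots,3^b\}^m$ is attained in $C$, since then $\sum_k|a_k|\le1$. So $\min_CG=0$ if the graph is 3-colorable. Conversely, if $G(x)<1$, every product has a factor below $1$. Rounding each $u_k$ to the nearest integer then gives a proper coloring.

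The degree of $G$ is at most $2\cdot9^b$. On $\|z\|\le3$, we have $|G|\le n^{\mathbf O(9^b)}\le2^{\mathbf O(M)}$, uniformly in $b$. Thus $\ell^d=\Theta(n/b)$.

In Case 1, take $b$ maximal, so that $\ell^d\log\ell=\mathbf O(n)$. In Case 3 with $q\ge18$, take $b=\lfloor\log_9(q/2)\rfloor$ and $n$ large, so that $\ell^d\log q=\mathbf O(n)$. In both cases, a small $c$ contradicts ETH. The values $q<18$ are covered by Case 2. □

## 6 Case Study

Let $d=1$, and consider

$$F(x)=\Psi(\mathcal Kx),\qquad\mathcal Kx:=\int_0^1k(t)x(t)\,\mathrm dt ,$$

where $k$ takes values in a real Banach space $\mathcal Y$. Assume that $k$ extends holomorphically to a neighborhood of $[0,1]$, and that $\Psi$ has a bounded holomorphic extension within a fixed distance of $\mathcal K(2\mathbb B)$.

By Bernstein's approximation theorem and orthogonality, $\|\mathcal K\Phi_j\|\le c\rho_0^j\|\Phi_j\|$ for some $\rho_0<1$. The Cauchy–Schwarz inequality then gives $\|\mathcal Kz\|\le c'\|z\|_\rho$ for any $\rho\in(\rho_0,1)$. Moreover, $\Psi$ is Lipschitz continuous on $\mathcal K(2\mathbb B)$ by Cauchy's estimate. Hence $F$ is strongly analytic and satisfies Assumption 1. Provided that $F$ can be evaluated as in Sect. 1.1, Theorem 3 gives a run-time polynomial in $1/\epsilon$, whatever the dimension of $\mathcal Y$.

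**Example 1.** After rescaling time, the case study in [11] has the form

$$F(x)=\int_0^1\Big[\Big(\int_0^1f_1(t-t')x(t')\,\mathrm dt'\Big)^2-\Big(\int_0^1f_2(t-t')x(t')\,\mathrm dt'\Big)^2\Big]\mathrm dt .$$

The particular kernels used there have finite rank. Taking $\mathcal Y$ to be the continuous functions from $[0,1]$ to $\mathbb R^2$, we obtain a polynomial run-time for all real analytic $f_1,f_2$ on $[-1,1]$. ⋄

**Example 2.** Let $\dot\xi=A\xi+bx$ and $\xi(0)=0$, where $A$ is a bounded operator on $\mathcal Y$. Then $k(t)=\mathrm e^{(1-t)A}b$. Any terminal cost $\Psi(\xi(1))$ as above, convex or not, can be minimized globally in time polynomial in $1/\epsilon$. The computed control is bang-bang with $\mathbf O(\ell)$ switches. ⋄

## 7 Conclusions

For analytic, strongly Lipschitz functionals with an exponential convergence rate, the size of a cover overestimates the cost of box-constrained global optimization. Under ETH, the correct run-time is $\exp(\Theta(\ell^d\log\ell))$ in every fixed dimension. On an interval, it becomes polynomial in $1/\epsilon$ for strongly analytic functionals and for those of bounded degree, because the switches of equal direction enter the moments symmetrically. For these two subclasses and $d\ge2$, a polynomial run-time is excluded under ETH, but our bounds still differ by a factor of order $\log\ell$ in the exponent. We have not optimized the constants, and we make no claim about the practical speed of the algorithms.
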